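# One Squared Error for Three Losses: A Short Proof of Low-SNR Sensitivity in Reconstruction-Aware Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

When an imaging operator nearly suppresses a component, an error on its gain is hard to detect in the measurements but still affects the restoration. Ryckeboer, Meanti and Mairal (2026) quantify this with low-SNR expansions of a KL divergence, a mean squared error and a Wasserstein distance, each derived by its own argument. We give a shorter proof of their full theorem by reducing all three losses to one function, the squared error between the restoration and a target. For every bounded target, the leading slope and curvature of this function depend only on the correlation between the target and the measurement. Three choices of target then give the theorem.

## 1 Introduction

A forward operator can be learned from unpaired data by matching synthetic measurements to real ones (Meanti et al., 2025). Ryckeboer et al. (2026) also match restored measurements to clean images, and support this addition with a theorem about one image component of signal-to-noise ratio (SNR) $\rho$. Under a relative gain error, the curvature is of order $\rho^2$ for the measurement loss, $\rho$ for the reconstruction risk, and $\sqrt\rho$ for the clean-side loss.

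Their proof, the only one we know of, has four parts. The measurement loss is treated through the Fisher information and an expansion of the density. A lemma then gives three pointwise estimates on the posterior mean. The risk is treated by an orthogonality identity and a limit in $L^2$. The clean-side loss needs three further $L^2$ expansions, for a quantile function and its two derivatives.

**Our approach.** We fix the measurement $Y$ and vary only the amplitude $\beta$ assumed by the restorer $m_\beta$. For a target variable $U$, we consider the scalar function

$$S_U(\beta)=\mathbb E\big[(U-m_\beta(Y))^2\big].$$

At $\beta=0$ the posterior is the prior, so $S_U'(0)=-2\,\mathbb E[UY]$ is immediate. Taylor's formula shows that this one number gives both the slope and the curvature under a relative error.

**Contributions.**

- We obtain the three reconstruction-side expansions from one formula, applied to $U=X$ and to a monotone rearrangement of $X$. No pointwise or $L^2$ expansion of the restorer is needed.
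- We reduce the measurement side to $U=0$ by one integration by parts. This removes the Fisher information, the density expansion, and the passage to the limit between them.
- Each remainder has an explicit order, with a constant that depends only on a bound on $|X|$.

## 2 Related Work

**Sensitivity of reconstruction-aware matching.** The theorem and its constant $\kappa_X$ are due to Ryckeboer et al. (2026). We keep three ideas from their proof: differentiating posterior moments with Bayes' formula, using monotone transport on the line, and comparing $Y$ with the noise to identify $\kappa_X$. We invoke none of their intermediate results.

**Estimation in Gaussian noise.** Guo et al. (2011) prove that the minimum mean squared error is smooth by letting the amplitude vary through zero. We apply this device to the assumed amplitude alone. The identity between the slope of the posterior mean and the posterior variance is classical (see Dytso et al., 2023), and we rederive it. Katsevich and Bandeira (2020) give general low-SNR likelihood expansions, which are not needed here.

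**Mismatched estimation.** Verdú (2010) relates relative entropy to mismatched squared error, and Fozunbal (2010) bounds the excess error caused by a wrong gain. Differentiating an expected log-likelihood by Gaussian integration by parts is standard in statistical physics. In particular, Eq. (8) below is the scalar analogue of Eq. (12) of Pourkamali and Macris (2021). Our contribution is the reduction of the theorem to $S_U$, rather than these identities.

## 3 Theory

**Setup: one component with a misspecified gain.** Let $X$ have law $P_X$, with $\mathbb E[X]=0$ and $\mathbb E[X^2]=1$, and let $N\sim\mathcal N(0,1)$ be independent of $X$. For $\gamma>0$, write

$$P_\gamma=\operatorname{Law}(\sqrt\gamma X+N),\qquad \eta_\gamma(y)=\mathbb E[X\mid\sqrt\gamma X+N=y].$$

We observe $Y=\sqrt\rho X+N$, while the model assumes the SNR $\rho(1+\delta)$, with $\delta>-1$. The three losses are

$$
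\begin{aligned}
F_\rho(\delta)&=\operatorname{KL}\big(P_\rho\,\Vert\,P_{\rho(1+\delta)}\big),\\
\mathcal R_\rho(\delta)&=\mathbb E\big[(X-\eta_{\rho(1+\delta)}(Y))^2\big],\\
G_\rho(\delta)&=W_2^2\big(\operatorname{Law}(\eta_{\rho(1+\delta)}(Y)),\,P_X\big).
\end{aligned}
$$

Let $q$ be the quantile function of $X$, let $\Phi$ be the standard normal cdf, and set $\kappa_X=\int_0^1 q(u)\,\Phi^{-1}(u)\,du$.

**Theorem 1** (Ryckeboer et al., 2026, with explicit remainders). *Suppose that $|X|\le M$. Then $0<\kappa_X<1$ and, for $0<\rho\le1$,*

$$F_\rho''(0)=\frac{\rho^2}{2}+O(\rho^{5/2}),\qquad \mathcal R_\rho''(0)=\frac\rho2+O(\rho^{3/2}),\tag{1}$$

$$G_\rho'(0)=-\kappa_X\sqrt\rho+O(\rho),\qquad G_\rho''(0)=\frac{\kappa_X}{2}\sqrt\rho+O(\rho).\tag{2}$$

*The implied constants depend only on $M$.*

The original statement has remainders $o(\rho^2)$ and $o(\rho)$ in Eq. (1), and subtracts the constant $\mathcal R_\rho(0)$ before differentiating. It therefore follows from Theorem 1. The complete proof is in Appendix A.

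**Interpretation.** The risk and the clean-side loss are the same squared error under two couplings of $P_X$ with $Y$. In both cases, the leading curvature is $\frac{\sqrt\rho}{2}\mathbb E[UY]$. The risk uses the true coupling, for which $\mathbb E[UY]=\sqrt\rho$. The Wasserstein loss uses the most correlated coupling, for which $\mathbb E[UY]\to\kappa_X>0$ even as $Y$ becomes pure noise. This accounts for the factor $\sqrt\rho$ between the two orders.

**From the posterior mean to other restorers.** Our proofs for $\mathcal R_\rho$ and $G_\rho$ do not use the optimality of the posterior mean. They need only the following properties:

- $m_\beta$ is nondecreasing in $y$ for $\beta>0$;
- $m_0=0$ and $\partial_\beta m_\beta(y)|_{\beta=0}=y$;
- $m_\beta$ and its first three $\beta$-derivatives are bounded by a polynomial in $|y|$, uniformly for $|\beta|<2$.

If the derivative at zero is $cy$ instead, the leading terms are multiplied by $c$. For example, the Tikhonov filter $\beta y/(\beta^2+\alpha)$ with fixed $\alpha>0$ has $c=1/\alpha$.

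## 4 Concluding Remarks

The theorem follows from Taylor's formula for one scalar function, one integration by parts, and the rearrangement inequality. Like the original result, it concerns a single bounded component in Gaussian noise, and it gives no guarantee for the full learning algorithm.

## References

- A. Dytso, H. V. Poor, and S. Shamai. Conditional mean estimation in Gaussian noise: A meta derivative identity with applications. *IEEE Transactions on Information Theory*, 69(3):1883–1898, 2023.
- M. Fozunbal. On regret of parametric mismatch in minimum mean square error estimation. arXiv:1006.1382, 2010.
- D. Guo, Y. Wu, S. Shamai, and S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Transactions on Information Theory*, 57(4):2371–2385, 2011.
- A. Katsevich and A. S. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. arXiv:2006.15202, 2020.
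- G. Meanti, T. Ryckeboer, M. Arbel, and J. Mairal. Unsupervised imaging inverse problems with diffusion distribution matching. In *ICCV*, 2025.
- G. Peyré and M. Cuturi. Computational optimal transport. *Foundations and Trends in Machine Learning*, 11(5–6), 2019.
- F. Pourkamali and N. Macris. Mismatched estimation of rank-one symmetric matrices under Gaussian noise. arXiv:2107.08927, 2021.
- T. Ryckeboer, G. Meanti, and J. Mairal. Reconstruction-aware distribution matching for inverse problems with unpaired data. arXiv:2610.06297, 2026.
- S. Verdú. Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 56(8):3712–3720, 2010.

## Appendix A. Technical details for Section 3

Fix $b=\sqrt\rho\in(0,1]$ and $Y=bX+N$. All implied constants depend only on $M$. For real $\beta$ and $y$, define

$$L(\beta,y)=\int e^{\beta xy-\beta^2x^2/2}\,P_X(dx),\qquad a_j(\beta,y)=\frac1{L(\beta,y)}\int x^je^{\beta xy-\beta^2x^2/2}\,P_X(dx),$$

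and set $m_\beta(y)=a_1(\beta,y)$. For $\beta>0$, the function $L(\beta,\cdot)$ is the density of $P_{\beta^2}$ with respect to $\mathcal N(0,1)$, and Bayes' formula gives $m_\beta=\eta_{\beta^2}$.

The $a_j$ are the moments of a probability measure on $[-M,M]$, so $|a_j|\le M^j$ and $a_2\ge a_1^2$. Since $X$ is bounded, we may differentiate under the integrals:

$$\partial_\beta a_j=y(a_{j+1}-a_ja_1)-\beta(a_{j+2}-a_ja_2),\tag{3}$$

$$\partial_ym_\beta=\beta(a_2-a_1^2),\qquad \partial_\beta\log L=ya_1-\beta a_2.\tag{4}$$

At $\beta=0$ we have $a_1=0$ and $a_2=1$. Hence

$$m_0(y)=0,\qquad \partial_\beta m_\beta(y)\big|_{\beta=0}=y.\tag{5}$$

### A.1 Squared error with an arbitrary target

**Lemma 1.** *Let $U$ be jointly distributed with $(X,N)$, with $|U|\le M$. It may depend on $b$, but not on $\beta$. Then $S_U(\beta)=\mathbb E[(U-m_\beta(Y))^2]$ is smooth on $(-2,2)$, and its first three derivatives are $O(1)$ there. Moreover, $H_U(\delta)=S_U(b\sqrt{1+\delta})$ satisfies*

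$$H_U'(0)=-b\,\mathbb E[UY]+O(b^2),\qquad H_U''(0)=\frac b2\,\mathbb E[UY]+O(b^3).\tag{6}$$

*Proof.* By Eq. (3) and induction, each $\beta$-derivative of $(U-m_\beta(Y))^2$ is a fixed polynomial in $U$, $\beta$, $Y$ and the $a_j(\beta,Y)$. All these quantities are bounded except $Y$, and $|Y|\le M+|N|$. Each derivative is thus dominated by a polynomial in $|N|$ that depends only on $M$ and the order. We may therefore differentiate under the expectation, which proves the first claim. By Eq. (5), it also gives $S_U'(0)=-2\,\mathbb E[UY]$.

The chain rule gives

$$H_U'(0)=\frac b2S_U'(b),\qquad H_U''(0)=-\frac b4\big[S_U'(b)-bS_U''(b)\big].\tag{7}$$

Here $S_U'(b)=S_U'(0)+O(b)$. The bracket is the tangent line to $S_U'$ at $b$, evaluated at $0$, so it equals $S_U'(0)+O(b^2)$. This proves Eq. (6). ∎

### A.2 Measurement-side sensitivity: the target $0$

We have $F_\rho(\delta)=f(b\sqrt{1+\delta})$, where

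$$f(\beta)=\mathbb E\big[\log L(b,Y)-\log L(\beta,Y)\big].$$

Since $\log L(0,y)=0$ and $|\partial_\beta\log L|\le M|y|+2M^2$ for $|\beta|<2$, this expectation is finite and can be differentiated under the integral sign. By Eq. (4),

$$-\partial_\beta\log L=\beta m_\beta^2+\partial_ym_\beta-y\,m_\beta.$$

Write $Z_\beta=m_\beta(Y)$. Both $m_\beta$ and $\partial_ym_\beta$ are bounded, so Gaussian integration by parts, conditionally on $X$, gives $\mathbb E[\partial_ym_\beta(Y)]=\mathbb E[NZ_\beta]$. Using $Y-N=bX$ and then $\mathbb E[X\mid Y]=Z_b$, we obtain

$$f'(\beta)=\mathbb E\big[\beta Z_\beta^2-bXZ_\beta\big]=\mathbb E\big[Z_\beta\,(\beta Z_\beta-bZ_b)\big].\tag{8}$$

The last factor vanishes at $\beta=b$, so $f'(b)=0$. Differentiating once more, with the same domination as in Lemma 1, gives

$$f''(b)=\mathbb E\big[Z_b\,(Z_b+b\,\partial_\beta Z_\beta|_{\beta=b})\big]=S_0(b)+\frac b2S_0'(b).$$

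By Eq. (5), $S_0(0)=S_0'(0)=0$ and $S_0''(0)=2\,\mathbb E[Y^2]=2+2b^2$. Since $S_0'''=O(1)$, Taylor's formula gives $S_0(b)=b^2+O(b^3)$ and $S_0'(b)=2b+O(b^2)$. The chain rule (7), applied to $f$, then yields

$$F_\rho''(0)=\frac{b^2}{4}f''(b)=\frac{b^4}{2}+O(b^5).$$

### A.3 Reconstruction risk: the target $X$

By definition $\mathcal R_\rho=H_X$, and $\mathbb E[XY]=b$. Lemma 1 gives $\mathcal R_\rho''(0)=b^2/2+O(b^3)$, which completes Eq. (1).

### A.4 Clean-side sensitivity: the rearranged target

We use the classical optimality of monotone couplings on the line (see Peyré and Cuturi, 2019, Sec. 2.6).

> **Rearrangement inequality.** Let $U$ and $V$ be square-integrable, nondecreasing functions of the same real random variable. If $U'$ has the law of $U$ and $V'$ has the law of $V$, then $\mathbb E[U'V']\le\mathbb E[UV]$. Equivalently, $W_2^2(\operatorname{Law}(U),\operatorname{Law}(V))=\mathbb E[(U-V)^2]$.

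**Writing the loss as a squared error.** Let $\Psi$ be the cdf of $Y$. It is continuous, so $X^\star=q(\Psi(Y))$ has law $P_X$. This variable is a nondecreasing function of $Y$, and so is $m_\beta(Y)$ for $\beta>0$, by Eq. (4). Hence $G_\rho=H_{X^\star}$.

**Computing the correlation.** Let $T=q\circ\Phi$. Then $T$ is nondecreasing, $T(N)$ has law $P_X$, and $\kappa_X=\mathbb E[T(N)N]$. We have

$$\kappa_X-b\;\le\;\mathbb E[T(N)Y]\;\le\;\mathbb E[X^\star Y]\;\le\;\mathbb E[X^\star N]+b\;\le\;\kappa_X+b.$$

The first and third inequalities follow from Cauchy–Schwarz, since $\|Y-N\|_2=b$ and $\|T(N)\|_2=\|X^\star\|_2=1$. The second and fourth are the rearrangement inequality. Thus $\mathbb E[X^\star Y]=\kappa_X+O(b)$, and Lemma 1 gives Eq. (2).

**Bounding the constant.** We can write $\kappa_X=\mathbb E[(T(N)-T(0))N]$. The integrand is nonnegative, and it is not almost surely zero because $T(N)$ has variance one. Hence $\kappa_X>0$. Finally, $2-2\kappa_X=\mathbb E[(T(N)-N)^2]>0$, because $T(N)$ is bounded and $N$ is not. Hence $\kappa_X<1$, and Theorem 1 is proved. ∎
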